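# Mini-Batch Decoding for Mean Average Precision: An Approximation Scheme with a Nearly Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Average precision (AP) is a standard score for a ranking when relevant items are scarce. If the labels are random, or come from parties who disagree, the best ranking is the one with the largest mean AP (MAP). Finding it is a quadratic assignment problem, and it is the prediction step of the calibrated least-squares surrogate for MAP. This step was conjectured to be NP-hard in 2013 and proved NP-hard in 2026. Efficient decoders were known to be optimal only under conditions on the label distribution. It remained open whether the optimum can be approached in polynomial time in general.

We settle this question with an idea from stochastic AUPRC maximization, which treats AP as a two-level objective and replaces its inner level by a mini-batch. Our STITched mini-batCH (STITCH) algorithm is deterministic. For every label distribution on $n$ items, it finds a ranking within $\varepsilon$ of the optimal MAP in $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}n^6$ arithmetic operations. Under the Exponential Time Hypothesis, the exponent $\varepsilon^{-1}$ is optimal up to logarithmic factors.

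## 1 Introduction

AP is used to evaluate document retrieval, multi-label prediction and imbalanced classification. In these tasks the set of relevant items is usually uncertain. A query may have several meanings, or several parties may label the same collection differently. Even with the label distribution in hand, a predictor must still find a ranking of high expected AP. This is the *decoding* problem.

For metrics such as NDCG, decoding is sorting. AP also rewards placing together items that tend to be relevant together, and no convex surrogate that sorts one score per item is calibrated for it [5]. Ramaswamy, Agarwal and Tewari [18] constructed a calibrated surrogate that predicts pairwise statistics, and conjectured that its decoder is NP-hard. Nowak-Vila, Bach and Rudi [14] regarded this decoder as ruling out efficient consistent surrogate methods for MAP. The conjecture has now been proved [9]. These obstacles concern exact optimality, whereas a learner with finite data can only aim for a small additive error.

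Our starting point is the work of Wu, Hu, Pei and Huang [20] on serverless AUPRC maximization. They avoid storing an inner ranking state for each data point by computing gradients from an inner mini-batch of size $m$, at an error of order $1/m$. We use this substitution for a different purpose: a mini-batch has so short a description that one can search over all of its values.

Three difficulties arise. First, decoding maximizes a convex function, so stationarity does not imply near-optimality. Second, the mini-batch should be sampled from the optimal ranking, which is unknown. Third, every scale of positions $1,2,4,\dots,n$ can matter, and the scales compete for the same items. Searching all scales jointly would put $1/\varepsilon$ in the exponent of $n$. The question is therefore: **Can MAP be decoded to any fixed accuracy in polynomial time, and how must the time grow with the accuracy?**

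We answer both parts.

- We show that one gradient, computed from about $1/\varepsilon$ items per scale, determines an $\varepsilon$-optimal ranking. These items lie in small pools that can be built without knowing the optimum.
- We show that the value of the resulting linear assignment problem is nearly a sum of terms involving only neighboring groups of scales. Dynamic programming then gives the approximation scheme (Theorem 1), and a guarantee for the least-squares surrogate with no noise condition (Corollary 1).
- We prove that the exponent is optimal up to logarithmic factors under the Exponential Time Hypothesis, ETH (Theorem 2).

## 2 Related work

### 2.1 Calibration and Decoding for MAP

Convex calibrated surrogates for MAP need dimension $\Omega(n^2)$ [17], and the surrogate of [18] attains this order. That paper also gives a sorting decoder that is calibrated on a restricted family of distributions. Nowak-Vila et al. [14] derive statistical rates assuming exact decoding. The closest hardness result is [9, Proposition 3.1], which reduces Optimal Linear Arrangement to exact MAP decoding. We know of no earlier approximation scheme for this problem. For comparison, the expected F-measure can be maximized exactly in polynomial time [7], and the Jaccard median has an approximation scheme [6].

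### 2.2 Stochastic AUPRC Maximization

Qi et al. [16] optimize a two-level surrogate of AP while keeping an estimate for each positive example. Wu et al. [20] remove these estimates by using the biased mini-batch gradient of Hu et al. [10]. Those works find stationary points of smooth surrogates over model parameters. We seek a global guarantee for AP itself over permutations.

### 2.3 Sampling-Based Approximation Schemes

Guessing a sample of the optimum and then linearizing is the exhaustive sampling method of Arora, Karger and Karpinski [2]. Related sparse approximations appear in [3, 11]. The version for quadratic assignment [1] takes quasi-polynomial time and has error $\varepsilon n^2$ times the largest coefficient, which is uninformative for MAP. Our stitching step combines Shapley's inequality for assignment values [19] with an approximate converse. Our lower bound follows the use of short PCPs by Marx [12] and Bliznets et al. [4], including the latter's use of a gap to keep padding linear.

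## 3 Preliminary

### 3.1 MAP Decoding

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The indicator vector of a set $S$ is $\mathbf 1_S$. A ranking $\sigma$ places item $\sigma(p)$ at position $p\in[n]$. We identify it with the permutation matrix $X$ having $X_{\sigma(p),p}=1$.

Let $y\subseteq[n]$ be the random set of relevant items, and let $t_k=|y\cap\{\sigma(1),\dots,\sigma(k)\}|$. Define
$$
\mathrm{AP}(\sigma,y)=\frac1{|y|}\sum_{p:\,\sigma(p)\in y}\frac{t_p}{p},
\qquad
U=\mathbb E\,\frac{\mathbf 1_y\mathbf 1_y^\top}{|y|},
$$
where an empty $y$ contributes zero. The MAP of $\sigma$ is
$$
F(\sigma)=\mathbb E\,\mathrm{AP}(\sigma,y)=\sum_{q\le p}\frac{U_{\sigma(q)\sigma(p)}}{p}. \tag{1}
$$
The decoding problem is to maximize the last expression, given $U$. A ranking is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the maximum. When $y$ is uniform over the label sets of $N$ parties, $F$ is the average of their APs.

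### 3.2 MAP as a Two-Level Objective

Put $c_k=\frac1k-\frac1{k+1}$ for $k<n$ and $c_n=\frac1n$, so that $\sum_{k\ge p}c_k=1/p$. Exchanging sums gives
$$
\mathrm{AP}(\sigma,y)=\frac1{2|y|}\sum_{k=1}^n c_k\,t_k(t_k+1). \tag{2}
$$
The counts $t_k$ form the inner level, and the outer level is a convex quadratic.

Write $U=A^\top A$. Let $a_i$ be column $i$ of $A$, and let $d_i=U_{ii}=\|a_i\|^2$. The factor $A$ is used only in the analysis. Let $K=\sum_kc_k\mathbf 1_{[k]}\mathbf 1_{[k]}^\top$, so that $K_{pq}=1/\max(p,q)$. For any real $n\times n$ matrix $Z$, define
$$
\|Z\|_U^2=\operatorname{tr}(Z^\top UZK)=\sum_k c_k\|AZ\mathbf 1_{[k]}\|^2,
\qquad
F(Z)=\frac12\|Z\|_U^2+\sum_{i,p}\frac{d_iZ_{ip}}{2p}. \tag{3}
$$
This agrees with (1) on permutation matrices. Its gradient is $\nabla F(Z)_{ip}=(UZK)_{ip}+d_i/(2p)$, and its tangent at $Z$ is
$$
T_Z(X)=\langle\nabla F(Z),X\rangle-\tfrac12\|Z\|_U^2=F(X)-\tfrac12\|X-Z\|_U^2. \tag{4}
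$$
Every tangent lies below $F$, and maximizing a tangent over rankings is a linear assignment problem. We will search for a tangent that is nearly exact at an optimal ranking.

## 4 Algorithms

### 4.1 Inner Mini-Batches

Number the items so that $d_1\ge\dots\ge d_n$. Let $m$ be the least power of two with $m\ge106/\varepsilon$, and let $L=\lfloor\log_2n\rfloor+1$. Let $R=2^\rho$ be the least power of two with $R\ge m^2L^3$. Set
$$
\Lambda=m^2L,\qquad J=\lceil L/\rho\rceil,\qquad w=m\rho,\qquad r=w+\lceil2\sqrt{wJ}\rceil .
$$

**Buckets and windows.** For $0\le g<L$, cut the positions $[2^g,2^{g+1})\cap[n]$ into consecutive *buckets* of length $\max(1,2^g/m)$. Bucket $b$ has position set $I_b$, first position $p_b$ and nominal length $\ell_b$. Only the very last bucket can be shorter than its nominal length. There are at most $mL$ buckets, and
$$
\ell_b\le p_b/m\quad\text{whenever }\ell_b>1. \tag{5}
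$$
The *windows* are $P_j=[R^{j-1},R^j)\cap[n]$ for $j\in[J]$, with $P_j=\emptyset$ for $j>J$. Each window is a union of at most $w$ buckets.

**Pools.** Each bucket has $\Lambda$ slots. Slot $s$ selects one item from the $s$-th block of $\ell_b$ consecutive items. The pool of bucket $b$ is
$$
\Pi_b=\{(s-1)\ell_b+1+\xi_{b,s}:s\in[\Lambda]\}\cap[n],
$$
where the $\xi_{b,s}$ are uniform on $\{0,\dots,\ell_b-1\}$ and pairwise independent over all pairs $(b,s)$.

To generate them, take the smallest field of characteristic two with at least $\max(n,m^3L^2)$ elements, and give each slot its own element $x$. For a uniform *seed* $(\alpha,\beta)$, let $\xi_{b,s}$ be the lowest $\log_2\ell_b$ bits of $\alpha x+\beta$. There are $O(m^6n^2)$ seeds.

**Mini-batches.** A mini-batch $\mathcal B$ chooses a subset $B_b\subseteq\Pi_b$ for each bucket. Its matrix $Z=Z(\mathcal B)$ has column $\mathbf 1_{B_b}$ at every position of $I_b$. Thus $\mathbf 1_y^\top Z\mathbf 1_{[k]}$ takes the place of the inner count $t_k$. We call $\mathcal B$ *admissible* if, for every window $P_j$,
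$$
\sum_{b:\,I_b\subseteq P_j}|B_b|\le r
\qquad\text{and}\qquad
\sum_{b:\,I_b\subseteq P_j}\ell_b\,\mathbf 1_{B_b}^\top U\mathbf 1_{B_b}\le8. \tag{6}
$$
These conditions constrain each window separately, and the empty mini-batch satisfies them.

### 4.2 Stitched Mini-Batch Decoding (STITCH)

Let $\tilde K$ agree with $K$ on pairs of positions in equal or adjacent windows, and be zero elsewhere. A mini-batch defines the biased gradient and approximate tangent
$$
W_{ip}=(UZ\tilde K)_{ip}+\frac{d_i}{2p},
\qquad
\tilde T_Z(X)=\langle W,X\rangle-\tfrac12\operatorname{tr}(Z^\top UZ\tilde K). \tag{7}
$$
An *assignment* of a set $P$ of positions matches all of them to distinct items. Let $V(P)$ be the largest $W$-weight of such an assignment, with $V(\emptyset)=0$. We score a mini-batch by
$$
\Phi(\mathcal B)=\sum_{j=1}^J\Big[V(P_j\cup P_{j+1})-V(P_{j+1})-\tfrac12\sum_{p\in P_j}(Z^\top UZ\tilde K)_{pp}\Big]. \tag{8}
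$$

> **Algorithm 1: STITCH**
>
> 1. **Input:** $U$ and $\varepsilon$. Sort the items and form the buckets and windows.
> 2. **For** each seed, perform Lines 3–5.
> 3. Build the pools and list the choices satisfying (6) in each window.
> 4. Find an admissible $\hat{\mathcal B}$ maximizing $\Phi$ by dynamic programming.
> 5. Compute a ranking maximizing $\langle W,X\rangle$, where $W$ is the gradient (7) of $\hat{\mathcal B}$.
> 6. **Output:** the computed ranking with the largest $F$.

Line 4 is possible because the columns of $W$ in $P_j$ depend only on the choices in windows $j-1,j,j+1$. Hence term $j$ of (8) depends only on windows $j-1,\dots,j+2$. The dynamic program scans the windows in order, and its state is the choices in three consecutive windows. The values $V(\cdot)$ and the ranking in Line 5 are computed by the Hungarian method.

## 5 Theoretical Analysis

This section states the guarantees. All proofs are in the appendices.

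### 5.1 Assumptions

**Assumption 1.** $U$ is symmetric and positive semidefinite, and $\operatorname{tr}U\le1$.

This holds for every label distribution. We state it for matrices so that the results also cover estimates of $U$, which may have negative entries. It is in force throughout Sections 5.2 and 5.3.

### 5.2 The Mini-Batch and Stitching Errors

The first lemma is the counterpart of the $O(1/m)$ mini-batch bound in [10, 20].

**Lemma 1.** Fix a ranking $X$. For at least a quarter of the seeds, some admissible mini-batch satisfies $\|Z-X\|_U^2\le80/m$.

**Lemma 2.** For every seed, admissible mini-batch and ranking $X$, we have $|T_Z(X)-\tilde T_Z(X)|\le28/m$.

Truncating $K$ removes the quadratic interaction between distant windows, but those windows still compete for items. The next lemma shows that the local score (8) accounts for this competition.

**Lemma 3.** For every seed and admissible mini-batch,
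$$
0\le\Phi(\mathcal B)-\max_{\text{rankings }X}\tilde T_Z(X)\le10/m .
$$

### 5.3 Analysis of STITCH

**Theorem 1.** For $0<\varepsilon\le1/2$, Algorithm 1 returns an $\varepsilon$-optimal ranking in
$$
2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,n^6
$$
arithmetic operations. A run with one random seed succeeds with probability at least $1/4$ and has $n^4$ in place of $n^6$.

Now let the labels depend on a feature $x$, and put $U(x)=\mathbb E[\mathbf 1_y\mathbf 1_y^\top/|y|\mid x]$.

**Corollary 1.** Let $\hat U(x)$ be any estimator whose values satisfy Assumption 1. Applying STITCH to $\hat U(x)$ gives a predictor whose MAP falls short of the Bayes optimum by at most
$$
\varepsilon+2\sqrt{(1+\ln n)\,\mathbb E_x\|\hat U(x)-U(x)\|_F^2}.
$$

**Remark 1.** The expectation under the root is the excess risk of least-squares regression on $\mathbf 1_y\mathbf 1_y^\top/|y|$. This is the surrogate of [18], with off-diagonal entries counted twice. Assumption 1 defines a closed convex set containing $U(x)$, so projecting an estimator onto it cannot increase this risk. The second term is the usual comparison bound for exact decoding, as in [14]. Polynomial-time decoding adds only $\varepsilon$ to it.

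**Remark 2.** It matters that all parties label the same items. If each party evaluates only its own subset, a party holding one relevant and one irrelevant item encodes a directed edge. Maximizing the average AP then contains Maximum Acyclic Subgraph, which has no approximation scheme unless P = NP [13].

### 5.4 Optimality of the Exponent

**Theorem 2.** Assume ETH. There is a constant $c$ such that no algorithm finds $\varepsilon$-optimal rankings in time
$$
2^{O(\varepsilon^{-1}/\log^c(1/\varepsilon))}\,n^{O(1)}.
$$
This holds even when $y$ is uniform over an explicit list of $O(n)$ sets of equal size.

## 6 Conclusion

For every label distribution, MAP can be decoded to any fixed additive accuracy in polynomial time. Under ETH, the best possible dependence on the accuracy is $2^{\varepsilon^{-1\pm o(1)}}$. The algorithm replaces the inner counts of AP by a mini-batch and optimizes that mini-batch across scales by dynamic programming. Its constants are large, and we make no claim about practical speed. The logarithmic factors in the exponent remain open, as does multiplicative approximation when the optimal MAP tends to zero.

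## A Supplementary material

### A.1 Basic Lemmas

The first bound below is classical [8].

**Lemma 4.** We have $\|K\|\le4$ and $\|K-\tilde K\|\le4/\sqrt R$. Column $p$ of $\tilde K$ has norm at most $\sqrt{2/p}$.

*Proof.* For every integer $\theta\ge1$, comparison with integrals gives
$$
\sum_{q\le p/\theta}\frac{q^{-1/2}}{p}+\sum_{q>\theta p}q^{-3/2}\le\frac4{\sqrt\theta}\,p^{-1/2}.
$$
Schur's test says that a symmetric nonnegative matrix $E$ has $\|E\|\le\lambda$ if $Ev\le\lambda v$ for some positive vector $v$. Take $v_p=p^{-1/2}$. The case $\theta=1$ bounds $K$. The case $\theta=R$ bounds $K-\tilde K$, whose nonzero entries have $q>Rp$ or $p>Rq$. Finally, $\sum_q\tilde K_{qp}^2\le1/p+\sum_{q>p}q^{-2}\le2/p$. ∎

**Lemma 5.** Let $P,P',P''$ be disjoint sets of positions. Suppose that every assignment of at most $|P|$ positions of $P''$ has weight in $[-\eta,\eta]$. Then
$$
0\le V(P\cup P')+V(P'\cup P'')-V(P\cup P'\cup P'')-V(P')\le2\eta .
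$$

*Proof.* Overlay a red and a blue assignment as a bipartite multigraph. Its components are alternating paths and cycles. Swapping colors on a component produces two assignments with the same total weight. Positions covered in both colors remain covered in both. A path whose ends are both positions has even length, so its end edges have different colors.

For the lower bound, which is Shapley's inequality, take red optimal for $P\cup P'\cup P''$ and blue optimal for $P'$. Each position of $P\cup P''$ has a single edge, which is red. Hence no component contains two of these positions. Swap colors on the components meeting $P''$. Red now assigns $P\cup P'$ and blue assigns $P'\cup P''$, which proves the bound.

For the upper bound, take red optimal for $P\cup P'$ and blue optimal for $P'\cup P''$. Each component contains at most one position of $P$ and at most one of $P''$. Let $C\subseteq P''$ consist of the positions whose component meets $P$. Then $|C|\le|P|$.

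Swap colors on the components meeting $P''\setminus C$. Red now assigns $P\cup P'\cup(P''\setminus C)$, and blue assigns $P'\cup C$. Delete the blue edges at $C$. Then match $C$ in red to items that have no red edge, which is possible because there are $n$ items. Each of these two operations loses at most $\eta$. The resulting assignments cover $P\cup P'\cup P''$ and $P'$. ∎

## B STITCH

### B.1 Proofs of the Intermediate Lemmas

**Proof of Lemma 1.** Let $\sigma$ be the ranking with matrix $X$. For each bucket define
$$
H_b=\sigma(I_b)\cap[\Lambda\ell_b],\qquad B_b=\Pi_b\cap H_b,\qquad
\delta_b=\sum_{i\in H_b}d_i,\qquad u_b=\sum_{i\in B_b}a_i .
$$
Then $\sum_b\delta_b\le1$. We show that this mini-batch works with probability at least $1/4$.

*Discarded items.* Let $X^\circ$ be $X$ with column $p\in I_b$ set to zero whenever $\sigma(p)\notin H_b$. Sorting gives $d_i\le1/i$. Bucket $b$ therefore discards at most $\ell_b$ items, each with $d_i\le1/(\Lambda\ell_b)$. By Lemma 4,
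$$
\|X-X^\circ\|_U^2\le4\|A(X-X^\circ)\|_F^2\le\frac{4mL}{\Lambda}=\frac4m. \tag{9}
$$

*One bucket.* Each item of $H_b$ enters $B_b$ with probability $1/\ell_b$. The vector $u_b$ is a sum of pairwise independent vectors, one per slot. Hence
$$
\mathbb Eu_b=\frac1{\ell_b}\sum_{i\in H_b}a_i,\qquad
\mathbb E\|u_b-\mathbb Eu_b\|^2\le\frac{\delta_b}{\ell_b},\qquad
\mathbb E\|u_b\|^2\le\frac{2\delta_b}{\ell_b}. \tag{10}
$$
The last bound uses Cauchy–Schwarz and $|H_b|\le\ell_b$.

*Prefixes.* Let $k\in I_b$. All earlier buckets have their nominal length, so
$$
A(Z-X^\circ)\mathbf 1_{[k]}=\sum_{b'<b}\ell_{b'}(u_{b'}-\mathbb Eu_{b'})+f_k,
$$
where
$$
f_k=(k-p_b+1)u_b-\sum_{p_b\le p\le k,\ \sigma(p)\in H_b}a_{\sigma(p)}.
$$
By (10) and Cauchy–Schwarz, $\mathbb E\|f_k\|^2\le4\ell_b\delta_b+2\ell_b\delta_b$.

The term of each earlier bucket has mean zero. Every term is a constant plus a sum of functions of single slots in its own bucket. Pairwise independence therefore makes all cross terms vanish in expectation. A bucket of nominal length one has $B_b=H_b$ and contributes zero. Thus
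$$
\mathbb E\|A(Z-X^\circ)\mathbf 1_{[k]}\|^2\le6\sum_{b':\ p_{b'}\le k,\ \ell_{b'}>1}\ell_{b'}\delta_{b'} .
$$
Multiply by $c_k$, sum over $k$, and use (3) and (5):
$$
\mathbb E\|Z-X^\circ\|_U^2\le6\sum_{b:\,\ell_b>1}\frac{\ell_b\delta_b}{p_b}\le\frac6m .
$$
With (9), this gives $\mathbb E\|Z-X\|_U^2\le20/m$. By Markov's inequality, $\|Z-X\|_U^2>80/m$ has probability at most $1/4$.

*Admissibility.* By (10), $\mathbb E\sum_b\ell_b\|u_b\|^2\le2$. So the second condition in (6) fails in some window with probability at most $1/4$.

The number of selected items in a window is a sum of pairwise independent indicators, with mean and variance at most $w$. By Chebyshev's inequality it exceeds $r$ with probability at most $1/(4J)$. So the first condition fails in some window with probability at most $1/4$. A union bound over the three events finishes the proof. ∎

**Proof of Lemma 2.** We have $\|AX\|_F^2=\operatorname{tr}U\le1$, and admissibility gives $\|AZ\|_F^2\le8J$. By (4) and (7),
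$$
T_Z(X)-\tilde T_Z(X)=\big\langle AX-\tfrac12AZ,\ AZ(K-\tilde K)\big\rangle .
$$
By Lemma 4, the absolute value is at most
$$
\frac4{\sqrt R}\big(\sqrt{8J}+4J\big)\le\frac{28J}{\sqrt R}\le\frac{28}m,
$$
since $J\le L$ and $R\ge m^2L^3$. ∎

**Proof of Lemma 3.** The column bound in Lemma 4, together with $\|AZ\|_F^2\le8J$ and $d_i\le1$, gives
$$
|W_{ip}|\le\sqrt{d_i}\,\sqrt{8J}\,\sqrt{2/p}+\frac{d_i}{2p}\le5\sqrt{Jd_i/p}.
$$
Write $P_{\ge j}=\bigcup_{j'\ge j}P_{j'}$. We have $|P_j|<R^j$, while every position in $P_{\ge j+2}$ is at least $R^{j+1}$. Any set of at most $R^j$ distinct items has $\sum\sqrt{d_i}\le R^{j/2}$, by Cauchy–Schwarz and the trace bound. Lemma 5 therefore applies to $(P_j,P_{j+1},P_{\ge j+2})$ with $\eta=5\sqrt{J/R}$:
$$
0\le\big[V(P_j\cup P_{j+1})-V(P_{j+1})\big]-\big[V(P_{\ge j})-V(P_{\ge j+1})\big]\le10\sqrt{J/R}.
$$
Sum over $j\in[J]$. The second brackets telescope to $V([n])=\max_X\langle W,X\rangle$. The quadratic terms in (8) sum to the quadratic term in (7). The difference in the lemma is thus between $0$ and $10J^{3/2}/\sqrt R\le10/m$. ∎

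### B.2 Proofs of Theorem 1 and Corollary 1

**Accuracy.** Let $X^*$ be optimal. Fix a seed for which Lemma 1 supplies a mini-batch $\mathcal B^*$ for $X^*$, with matrix $Z^*$. Let $\hat Z$ and $\hat X$ be the mini-batch matrix and ranking that the algorithm computes for this seed. Since $\hat X$ maximizes $\tilde T_{\hat Z}$,
$$
\begin{aligned}
F(\hat X)&\ge\tilde T_{\hat Z}(\hat X)-28/m&&\text{by (4) and Lemma 2}\\
&\ge\Phi(\hat{\mathcal B})-38/m&&\text{by Lemma 3}\\
&\ge\Phi(\mathcal B^*)-38/m&&\text{by Line 4}\\
&\ge\tilde T_{Z^*}(X^*)-38/m&&\text{by Lemma 3}\\
&\ge T_{Z^*}(X^*)-66/m&&\text{by Lemma 2}\\
&\ge F(X^*)-106/m&&\text{by (4) and Lemma 1.}
\end{aligned}
$$
The error is at most $\varepsilon$, and this holds for at least a quarter of the seeds.

**Running time.** A window has at most $w\Lambda=2^{O(\rho)}$ slots, so it has at most $M=(w\Lambda+1)^r$ admissible choices. Since $wJ\le mL+w$, we have $r=O(m\rho+\sqrt{mL})$. The arithmetic–geometric mean inequality gives
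$$
\log_2M=O\big(m\rho^2+\rho\sqrt{mL}\big)\le\frac L{20}+O(m\rho^2).
$$
If $L\le m^2$, then $\rho=O(\log m)$. Otherwise $m\rho^2=O(\sqrt L\log^2L)$, and the last term above is at most $L/20+O(1)$. In both cases
$$
M\le2^{O(m\log^2m)}\,n^{1/10}.
$$
For one seed, the dynamic program evaluates $O(JM^4)$ terms. Each takes $O(n^3)$ operations for matrix products and assignments. One seed therefore costs $2^{O(m\log^2m)}n^4$. There are $O(m^6n^2)$ seeds and $m=O(1/\varepsilon)$, which gives the stated bounds. For rational $U$, the weights are rationals of polynomial bit length, so the bit complexity is also polynomial for fixed $\varepsilon$. ∎

**Proof of Corollary 1.** By (1), $F(X)=\langle U,XGX^\top\rangle$, where $G_{pp}=1/p$ and $G_{pq}=K_{pq}/2$ for $p\ne q$. We have
$$
\|G\|_F^2=\sum_{p=1}^n\frac{p+1}{2p^2}\le1+\ln n .
$$
Replacing $U(x)$ by $\hat U(x)$ thus changes the value of every ranking by at most $\sqrt{1+\ln n}\,\|\hat U(x)-U(x)\|_F$. Apply this to the Bayes ranking and to the output of STITCH, and use Theorem 1. Averaging over $x$ and applying Jensen's inequality completes the proof. ∎

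## C Proof of the Lower Bound

### C.1 Proof of the Intermediate Lemma

We use the following consequence of [4, Theorems 3.1 and 3.2]. Under ETH there are constants $c$ and $0\le\gamma_0<\gamma_1\le1$ such that no algorithm running in time $2^{O(e/\log^ce)}$ distinguishes graphs with $e$ edges and maximum cut at least $\gamma_1e$ from those with maximum cut at most $\gamma_0e$.

For a loopless multigraph on $[v]$ with edge signs $s_{ij}\in\{\pm1\}$, write
$$
Q(z)=\sum_{\text{edges }ij}s_{ij}z_iz_j,\qquad Q^*=\max_{z\in\{\pm1\}^v}Q(z).
$$

**Lemma 6.** Under ETH there are a constant $\delta>0$ and an integer $\Delta$ with the following property. Given a signed multigraph of maximum degree at most $\Delta$ and a number $\tau$, one cannot distinguish $Q^*\ge\tau$ from $Q^*\le\tau-\delta v$ in time $2^{O(v/\log^cv)}$.

*Proof.* We use the expander replacement of [15]. Replace each vertex of a Max-Cut instance by a cloud with one vertex per incident edge, so that $v=2e$. Give the original edges sign $-1$. On each cloud place a constant-degree multigraph of edge expansion at least one, which can be built in polynomial time for every size [4, Theorem 2.2]. Delete its loops and give its edges sign $+1$.

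Call an edge satisfied if $s_{ij}z_iz_j=1$. Flipping the minority side of a cloud, of size $k$, satisfies at least $k$ more cloud edges and breaks at most $k$ original edges. So some optimum is constant on every cloud. If there are $e_+$ cloud edges, then $Q^*=e_++2\,\mathrm{maxcut}-e$. Take $\delta=\gamma_1-\gamma_0$. ∎

### C.2 Proof of Theorem 2

Take an instance of Lemma 6. Add isolated vertices until there are $h=\lceil9\Delta/\delta\rceil v$ in total.

**The label distribution.** Greedily partition the edges into $2\Delta$ matchings, some possibly empty. Draw one matching uniformly. Independently, draw unbiased pairwise independent signs $\chi_1,\dots,\chi_h$ by reading $h$ nonconstant columns of a Sylvester–Hadamard matrix at a random row. The matrix can be taken to have at most $2h$ rows.

Set $\zeta_j=s_{ij}\chi_i$ for every edge $ij$ of the chosen matching with $i<j$, and set $\zeta_j=\chi_j$ for all other $j$. Then, for every $z\in\mathbb R^h$,
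$$
\mathbb E\,z^\top\zeta=0,\qquad \mathbb E(z^\top\zeta)^2=\|z\|^2+Q(z)/\Delta. \tag{11}
$$

There are $n=3h$ items: $h$ *anchors* and $2h$ *literals* $(i,+),(i,-)$. The relevant set consists of all anchors and the literals $(i,\zeta_i)$. It has size $2h$ and is uniform over a list of at most $4\Delta h$ sets.

**The value of a ranking.** Moving the anchors to the front, while keeping the order of the literals, never increases the number of irrelevant items in a prefix. By (2), some optimal ranking therefore starts with all the anchors.

Consider such a ranking and a prefix of length $h+j$, where $0\le j\le2h$. Define
$$
z^{(j)}_i=\mathbf 1[(i,+)\text{ is in the prefix}]-\mathbf 1[(i,-)\text{ is in the prefix}].
$$
Then $t_{h+j}=h+j/2+\zeta^\top z^{(j)}/2$. Each nonzero coordinate has one literal inside the prefix and one outside, so $\|z^{(j)}\|^2\le\min(j,2h-j)$. In particular $z^{(2h)}=0$. Equations (2) and (11) give
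$$
F(\sigma)=F_0+\frac1{16h}\sum_{j=0}^{2h-1}c_{h+j}\Big[\|z^{(j)}\|^2-\min(j,2h-j)+\frac{Q(z^{(j)})}{\Delta}\Big], \tag{12}
$$
where $F_0$ depends only on $h$ and is computable in polynomial time.

**Upper bound.** Since $Q$ is multilinear, $Q(z)\le Q^*$ on $[-1,1]^h$. Also $\sum_{j=0}^{2h-1}c_{h+j}=2/(3h)$. Hence
$$
\max_\sigma F(\sigma)\le F_0+\frac{Q^*}{24\Delta h^2}.
$$

**Lower bound.** Let $z^*\in\{\pm1\}^v$ attain $Q^*$. After the anchors, list in this order:

1. the literals $(i,z_i^*)$ for $i\le v$;
2. the literals $(i,+)$ for $i>v$;
3. the literals $(i,-)$ for $i>v$;
4. the literals $(i,-z_i^*)$ for $i\le v$.

For this ranking, $\|z^{(j)}\|^2=\min(j,2h-j)$ for every $j$, and $Q(z^{(j)})=Q^*$ for $v\le j\le2h-v$. There are at most $2v$ other terms in (12). Each has $c_{h+j}\le h^{-2}$ and $Q^*-Q(z^{(j)})\le\Delta v$, because there are at most $\Delta v/2$ edges. Therefore
$$
\max_\sigma F(\sigma)\ge F_0+\frac{Q^*}{24\Delta h^2}-\frac{v^2}{8h^3}\ge F_0+\frac{Q^*-\delta v/3}{24\Delta h^2}.
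$$

**The reduction.** Set $\varepsilon=\delta v/(72\Delta h^2)=\Theta(1/v)$. Every $\varepsilon$-optimal ranking $\sigma$ satisfies
$$
Q^*-\tfrac23\delta v\ \le\ 24\Delta h^2\big(F(\sigma)-F_0\big)\ \le\ Q^*.
$$
The middle quantity is computable in polynomial time and separates the two cases of Lemma 6. Since $n=O(v)$, an algorithm with the running time in Theorem 2 would separate them in time $2^{O(v/\log^cv)}$, contradicting ETH. ∎
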